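# Worst-case hardness of inference for trees grown by nearly linear attachment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a tree grows by uniform or linear preferential attachment, its likelihood can be computed, and its history sampled, exactly and quickly from the final snapshot. We show that such guarantees cannot extend to all attachment kernels, even approximately, unless NP has efficient algorithms. For every $\varepsilon>0$ we construct a fixed nondecreasing kernel, within $O(k^\varepsilon)$ of the linear or the uniform one at degree $k$, for which two tasks are NP-hard on worst-case trees with $n$ nodes. The first is to decide which of two nodes is older when the posterior gives the answer with probability $1-1/n$. The second is to choose between this kernel and the unperturbed one when the Bayes factor favors one of them by $\exp(n^{1-\eta})$, for any fixed $\eta>0$. Conversely, kernels that are at least $1$ and lie within $\Delta\ge1$ of the linear or uniform one admit randomized approximate inference on every tree in time $n^{O(\Delta)}$.

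---

A snapshot of a network records who is linked to whom, but not when or why. Network archaeology aims to recover the missing order of events and the rule that drove them [1,2]. This program has gone furthest for trees. Building on Shah and Zaman [3], Cantwell, St-Onge, and Young [4] showed how to count the histories of a tree and how to draw one uniformly in nearly linear time. They applied these tools to reconstruction, interpolation, model fitting, and model selection, and left networks with cycles as an open challenge.

Results for trees come in three kinds. First, when the attachment kernel is affine in the degree, all histories are equally likely and inference is exact and fast [4–6]. Second, for other kernels one can sample histories from a convenient distribution and reweight them [2,4]. These estimates converge, but come with no polynomial bound on the number of samples needed. Third, degree statistics give consistent estimates of sublinear kernels [7,8], though not likelihoods or histories.

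Hardness results are known for spreading processes [9,10], where an arbitrary contact graph is available to encode the instance. We know of none for growing trees, and there seems to be little room for one: once the seed is chosen, the parent of every node is determined. Here we show that inference on trees is nevertheless intractable in the worst case, and we determine how large a power-law departure from an affine kernel this takes.

We consider trees that start from one edge. Each new node attaches to an existing node $v$ with probability proportional to $f(d_v)$, where $d_v$ is the current degree of $v$. A *history* $H$ of a tree $G$ with $n$ nodes is an ordering of the nodes whose prefixes are connected, and its first node is the *seed*. Let $d_v(t)$ be the degrees when $t$ nodes are present, and let $Z_t=\sum_v f(d_v(t))$. The likelihood of the unlabeled tree is

$$
P_f(G)=\frac{C_f(G)}{|\mathrm{Aut}\,G|}\sum_H\prod_{t=2}^{n-1}\frac1{Z_t(H)},\qquad C_f(G)=\prod_v\prod_{k=1}^{d_v(n)-1}f(k).\tag{1}
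$$

The posterior probability of $H$ is proportional to its term in the sum. Throughout, $f_0(k)=\alpha k+\beta$ is a fixed kernel with nonnegative integers $\alpha,\beta$, not both zero, and $\lambda=2\alpha+\beta$. This covers uniform and linear preferential attachment.

We prove two results.

**Result 1.** *For every $0<\varepsilon\le1/2$ there is a nondecreasing, polynomial-time computable integer function $g$, with $0\le g(k)\le k^\varepsilon$, such that the following promise problems are NP-hard for the kernel $f=f_0+\lambda g$.*

*(a) History reconstruction. Given a tree of diameter six and two nodes $x,y$, decide whether the posterior probability that $x$ arrived before $y$ is at least $1-1/n$ or at most $1/n$. The same holds if the seed is supplied and conditioned on.*

*(b) Model selection. For any fixed $\eta>0$, given a tree, decide whether the Bayes factor $K=P_f(G)/P_{f_0}(G)$ satisfies $\log K\ge n^{1-\eta}$ or $\log K\le-n^{1-\eta}$.*

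*There is also such a function with $g(k)\le(\log_2k)^C$, for a constant $C$, for which neither problem can be solved in polynomial time unless the exponential time hypothesis fails.*

The exponential time hypothesis (ETH) [11] rules out solving 3-SAT on $v$ variables in time $2^{o(v)}$.

**Result 2.** *Let $f\ge1$ be a rational, polynomial-time computable kernel with $|f(k)-f_0(k)|\le\Delta$ for $1\le k<n$, where $\Delta\ge1$. For any tree with $n$ nodes and any $0<\xi<1/2$, a randomized algorithm with expected running time $(n/\xi)^{O(\Delta)}$ estimates $P_f(G)$ to relative error $\xi$ with probability $1-\xi$. It also samples the posterior over histories to total variation distance $\xi$.*

Table I collects the consequences. Part (a) also shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm samples histories under the hard kernel to total variation distance $1/4$ on every tree. This includes interpolation from a known seed, and it applies to every method, whether or not it uses reweighting.

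**Table I.** Worst-case cost of approximate inference for kernels $f\ge1$.

| Deviation from $f_0$ at degree $k$ | Every kernel (randomized time) | Some nondecreasing kernel |
|---|---|---|
| $O(1)$ | polynomial | — |
| polylogarithmic | quasi-polynomial | not polynomial, under ETH |
| $k^{o(1)}$ | $\exp(n^{o(1)})$ | not polynomial, under ETH |
| $O(k^\varepsilon)$ | $\exp[O(n^\varepsilon\log n)]$ | NP-hard |

How can a tree encode a hard problem? We give the construction first. The estimates that verify it are proved in the Supplemental Material.

Let $f=f_0+\lambda g$, with $g$ nondecreasing and $g(0)=g(1)=0$. Writing $\Gamma_t=\sum_vg(d_v(t))$, we have $Z_t=\lambda(t-1+\beta/\lambda+\Gamma_t)$. Define

$$
w(H)=\prod_{t=2}^n\frac1{t-1+\Gamma_t}.\tag{2}
$$

Since $0\le\beta/\lambda\le1$, the term of $H$ in Eq. (1) is $Z_n\lambda^{1-n}$ times a number between $w(H)/n$ and $w(H)$. The prefactor does not depend on $H$, so we can work with $w$.

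Fix a seed $\rho$, and give every other node a time $u_v\in[0,1]$, increasing along paths from $\rho$. Set $\gamma_v=g(k)-g(k-1)$ when the arrival of $v$ raises its parent's degree to $k$. Then

$$
\sum_{H\text{ with seed }\rho}w(H)=\int\prod_{v\ne\rho}u_v^{\gamma_v}\,du.\tag{3}
$$

To check this, restrict to the simplex where the times are ordered as in $H$ and integrate from the earliest to the latest. The successive denominators are those of Eq. (2). Equation (3) is a weighted order-polytope volume [12], and a form of the continuous-time embedding of Refs. [13,14].

Let the *message* $R_v(u)$ be the integral of the factors belonging to the proper descendants of $v$, given $u_v=u$. Raising $u$ only shrinks the domain of integration, so messages are nonincreasing.

Our kernel will have $g(k)=1$ for $2\le k\le15$. Call a node with $j$ leaf children a *$j$-fan*. For $j\le14$ only its earliest leaf has a nonzero exponent, and its message is $(1-u)^j(1+ju)/(j+1)$. Integrating this from $u$ to $1$ gives

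$$
F_j(u)=\frac{2\,e^{\phi_j(u)}}{(j+1)(j+2)},\qquad \phi_j(u)=(j+1)\log(1-u)+\log\Big(1+\frac{ju}2\Big).\tag{4}
$$

The functions $\phi_0,\dots,\phi_{14}$ are linearly independent. By attaching fans to a node in suitable proportions, we can therefore program its preferences among arrival times. Under an affine kernel this is impossible, because the shape of a message depends only on the size of the subtree.

The problem we encode is the following. There are $M$ elements and $m$ triples of elements $S_1,\dots,S_m$. Each element $c$ lies in between one and four triples, and has a *force* $\sigma_{ci}\in\{1,7/6\}$ in each triple $S_i$ containing it. An *assignment* sends every element to a triple that contains it, and has score

$$
s=\sum_{i=1}^m\Big(\sum_{c\text{ sent to }S_i}\sigma_{ci}\Big)^2.\tag{5}
$$

One element $x$ lies only in $S_1$ and $S_m$, and another element $y$ lies in neither. By a reduction from exact cover [15], it is NP-hard to distinguish two cases:

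- **Yes:** the best score is $3M+37/36$, and assignments that send $x$ to $S_m$ score at most $3M$.
- **No:** the best score is $3M$, and assignments that send $x$ to $S_1$ score at most $3M-1$.

Convex rewards for concentrating an assignment are a known source of hardness; see, for instance, Ref. [16]. Our task is to obtain this reward from a growing tree.

We next define the kernel. By padding, we may assume that $m$ belongs to the sequence $m_0,m_0^3,m_0^9,\dots$. Here $D$ and then $m_0$ are sufficiently large integer constants. For each such $m$ put

$$
\delta=m^{-D},\qquad L=\delta^{-40},\qquad N=L^{\lceil2/\varepsilon\rceil}.\tag{6}
$$

With $\Phi=\sum_{j=0}^{14}\phi_j$, define for $1\le i\le m$

$$
\tau_i=\tfrac12+i\delta,\qquad A_i=-3\tau_i\Phi'(\tau_i),\qquad B_i=\lceil LA_i\rceil.\tag{7}
$$

The function $g$ is a staircase. It jumps by $1$ at degree $2$, and for every $m$ in the sequence it jumps by $B_i$ at degree $N+3i-2$. It does not depend on the instance.

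The instance goes into the tree, which has a hub $\rho$ with $N+3m$ neighbors. Of these, $N$ are centers of *ballast stars*, each with $L^2$ leaves. The other $3m$ are *carriers*: one for each element, and $3m-M$ blanks. Carrier $c$ has $\lceil L(1+\delta a_{cj})\rceil$ children that are $j$-fans, for each $j=0,\dots,14$. The tree has diameter six and size polynomial in $m$.

For a blank, $a_{cj}=0$. For an element $c$, take a polynomial $p_c$ of degree at most eight such that, for $1\le i\le m$,

$$
p_c(i)=0\ \text{ and }\ p_c'(i)=\sigma_{ci}\quad\text{if }c\in S_i,\qquad\quad p_c(i)\le-1\quad\text{if }c\notin S_i.\tag{8}
$$

Then choose the $a_{cj}$ so that $\psi_c=\sum_ja_{cj}\phi_j$ has the same derivatives of orders $1,\dots,15$ at $u=1/2$ as $\delta^8p_c\big((u-\frac12)/\delta\big)$.

The design works as follows. The ballast stars are so large that they arrive first, which leaves the hub's last $3m$ links to the carriers. Divide these links into $m$ consecutive *blocks* of three. The first carrier in block $i$ receives the factor $u^{B_i}$, which delays it until about $\tau_i$. The other two follow at once, since their messages are decreasing. The values $p_c(i)$ keep each element in a block whose triple contains it, and the slopes $p_c'(i)$ pull on the common time of that block. A small pull away from a quadratic maximum gains an amount proportional to the square of the total force. This gives Eq. (5).

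To state this precisely, let $\pi$ be an ordered list of $3m$ distinct neighbors of the hub. Let $W(\pi)$ be the sum of $w(H)$ over histories in which these are the last neighbors of the hub to arrive, in that order. Let $W_\rho(\pi)$ be the part of this sum with seed $\rho$. Call $\pi$ *admissible* if it consists of the carriers and puts each element $c$ in a block $i$ with $c\in S_i$. An admissible list defines an assignment, with score $s(\pi)$, and every assignment arises in this way. We prove that, uniformly in $\pi$ as $m\to\infty$,

$$
\begin{aligned}
\log W(\pi)&=\Lambda+U\,[s(\pi)+o(1)]&&\text{if $\pi$ is admissible},\\
\log W(\pi)&\le\Lambda&&\text{otherwise},
\end{aligned}\tag{9}
$$

and that the same holds for $W_\rho$. The numbers $\Lambda$ and $U$ are computable in polynomial time, and $m\log n=o(U)$.

Result 1(a) follows. In an admissible list, $x$ precedes $y$ exactly when $x$ is in block $1$. In the Yes case, every list that is inadmissible or puts $x$ in block $m$ weighs at most $e^{-U[1-o(1)]}$ times the best list. There are at most $n^{3m}$ lists, so their total posterior probability is at most

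$$
n^{3m+1}e^{-U[1-o(1)]}\le1/n.
$$

The No case is the same with blocks $1$ and $m$ exchanged. Using $W_\rho$ gives the statement for a known seed.

For Result 1(b), we glue many copies of the tree together, which multiplies the gap in Eq. (9). We then add small branches of known effect until the dividing line falls at $K=1$.

Result 2 rests on a different observation. In continuous time the weight of a history is a product of one factor per node, and growth lasts for a time $O(\log n)$. The non-affine part of each factor therefore varies by at most $n^{O(\Delta)}$, although their product can vary exponentially. It then suffices to reweight one node at a time, in the spirit of divide-and-conquer Monte Carlo [17]. Both arguments are completed in the Supplemental Material.

Result 2 shows that both exponents in Result 1 are at their limit. If a deviation $k^{o(1)}$ sufficed for NP-hardness, NP would have randomized subexponential algorithms. Nor can the margin $n^{1-\eta}$ be raised to $cn$ for any fixed $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, replacing $g(k)$ by $g(\min\{k,k_0\})$ lowers $\Gamma_t$ by at most $2(t-1)k_0^{\varepsilon-1}$, and so changes each $Z_t$ by a factor at most $1+2k_0^{\varepsilon-1}$. Applying Result 2 to the truncated kernel, and computing $C_f$ exactly, gives $\log P_f(G)$ to within $2k_0^{\varepsilon-1}n+O(1)$ in polynomial time.

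In summary, cycles are not the only obstacle to extending the methods of Ref. [4]. Approximate inference on every tree survives a bounded change to an affine kernel, but a change growing like an arbitrarily small power of the degree can make it NP-hard. Our lower bounds concern a constructed kernel and worst-case trees. They make no claim about the family $k^\gamma$, or about typical trees drawn from the model. Whether some degree-based kernel is hard on its own typical output is a question we do not settle.

---

# Supplemental Material

## HARDNESS OF THE ASSIGNMENT PROBLEM

Exact cover by triples asks whether a given family of triples contains a partition of the ground set. It is NP-complete even when no element lies in more than three triples [15].

Take such an instance, with elements $e^0_1,\dots,e^0_r$ and $r$ a positive multiple of three. Add elements $e^1_k,e^2_k,e^3_k$ and, with indices modulo $r$, the triples

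$$
T_k=\{e^0_k,e^1_k,e^2_k\},\qquad T_k'=\{e^2_k,e^1_{k+1},e^3_k\}.
$$

Add also $r/3$ triples that partition the $e^3_k$. Finally, pad with disjoint triples of fresh elements until the number $m$ of triples belongs to our sequence. Beyond a constant size, this at most cubes it. Every element now lies in between one and four triples, and $M\le3m$ is divisible by three.

Number the triples so that $S_1=T_1'$ and $S_m=T_1$. Take $x=e^2_1$ and $y=e^0_2$. Set $\sigma_{x1}=7/6$ and all other forces to $1$.

The elements $e^1_k,e^2_k$ force an exact cover to use either all of the $T_k$ and none of the $T_k'$, or the reverse. A cover of the first kind always exists. One of the second kind exists exactly when the original instance has an exact cover.

Suppose an assignment sends $k_i$ elements to $S_i$. Its score is

$$
3M-\sum_ik_i(3-k_i),
$$

plus a bonus $k_1/3+1/36\le37/36$ if $x$ is sent to $S_1$. The subtracted sum vanishes exactly for exact covers. Otherwise it is at least $4$, because at least two of the $k_i$ are then not multiples of three. The Yes and No cases follow.

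## DERIVATION OF THE KEY ESTIMATE

Here we prove Eq. (9). We write $\tilde O(z)$ for a quantity whose absolute value is at most $m^cz$ for large $m$, where $c$ is an absolute constant independent of $D$. Only finitely many such constants occur. We take $D\ge2$ large enough that every term $\tilde O(\delta)$ below is $o(1/m)$, and then take $m_0$ large enough for all the asymptotic inequalities to hold.

### Sizes

From Eq. (4), on $[0,1)$,

$$
\phi_j(0)=0,\qquad \phi_j'(u)=-\frac{j+1}{1-u}+\frac j{2+ju}<0,\qquad \phi_j''(u)\le-1.\tag{S1}
$$

The $A_i$ are thus rational and lie between two positive constants, so $B_i=\Theta(L)$.

The jumps of $g$ belonging to $m$ total $O(mL)$. Those belonging to earlier members of the sequence total $O(mL^{1/3})$. Hence

$$
g(N)\le E:=L^{1/2}=\delta^{-20}.
$$

Between this value of $N$ and the next, $g(k)\le L^2\le N^\varepsilon\le k^\varepsilon$. Up to the first value of $N$ we have $g\le1$. This proves the bound on $g$ in Result 1.

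We show below that $a_{cj}=\tilde O(1)$. Every node other than the hub therefore has degree at most $N$, and contributes at most $E$ to $\Gamma_t$. Also $\log n\le m$. Define

$$
\kappa=-6\Phi'(\tfrac12)-3\Phi''(\tfrac12)>0,\qquad U=\frac{L\delta^{16}}{2\kappa}=\frac{\delta^{-24}}{2\kappa}.
$$

Then $mE\log n=o(U)$, so factors $n^{O(mE)}$ do not affect Eq. (9).

### Two comparisons

For a nonnegative integer $a$, Bernoulli's inequality gives

$$
\prod_{t=2}^n\Big(1+\frac a{t-1}\Big)\le n^a.\tag{S2}
$$

*Muting.* Suppose we lower the contributions of some nodes to $\Gamma_t$, keeping them nonnegative and lowering $\Gamma_t$ by at most $a$. By Eq. (S2), each $w(H)$ grows by a factor between $1$ and $n^a$. Equation (3) still holds, with $\gamma_v$ the increment of the parent's modified contribution.

*Moving the seed.* Let $H$ have seed $j$, and let a neighbor $i$ of $j$ arrive at step $r$. Moving $i$ to the front gives another history $H'$. For $t\ge r$ the two histories have the same $\Gamma_t$. For $2\le t<r$, the tree of $H'$ at step $t$ is the tree of $H$ at step $t-1$ with one leaf added to $j$. Since $g$ is nondecreasing,

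$$
\Gamma_t(H')\le\Gamma_{t-1}(H)+g(d_j(n))\le\Gamma_t(H)+g(d_j(n)).
$$

So $w(H)\le n^{g(d_j(n))}w(H')$. The map is at most $n$-to-one. The total weight of any set of histories with seed $j$ is therefore at most $n^{g(d_j(n))+1}$ times that of its image.

In our tree, at most three such moves take any seed to the hub. None of them changes the relative order of the hub's neighbors, since the neighbor whose branch contains the seed was already first. Summing over seeds,

$$
W_\rho(\pi)\le W(\pi)\le n^{3E+4}\,W_\rho(\pi).\tag{S3}
$$

### Programming a carrier

For an element $c$, put

$$
q_c(z)=\prod_{i:\,c\in S_i}(z-i),\qquad r_c(z)=\sum_{i:\,c\in S_i}\frac{\sigma_{ci}\,q_c(z)}{(z-i)\,q_c'(i)^2},\qquad p_c=q_cr_c-6m^3q_c^2.
$$

At a root $i$ of $q_c$ we have $p_c(i)=0$ and $p_c'(i)=\sigma_{ci}$. At any other integer in $[1,m]$ we have $|q_c|\ge1$ and $|r_c|\le5m^3$, so $p_c\le-1$. This proves Eq. (8). The degree of $p_c$ is at most eight and its coefficients are $\tilde O(1)$. For blanks set $p_c=\psi_c=0$.

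By Eq. (S1), a nontrivial combination of $\phi_0',\dots,\phi_{14}'$ is a nonzero rational function, because the poles $1$ and $-2/j$ are distinct. Over the denominator $(1-u)\prod_{j=1}^{14}(2+ju)$, its numerator has degree at most $14$. It therefore cannot vanish to order $15$ at $1/2$.

It follows that the linear system defining the $a_{cj}$ has a fixed invertible rational matrix. Its right sides are $\delta^{8-r}p_c^{(r)}(0)=\tilde O(1)$ for $r\le8$, and zero for $r>8$. So the $a_{cj}$ are computable rationals of size $\tilde O(1)$, and $\delta|a_{cj}|\le1/2$.

Taylor's theorem now gives constants $C_c=\tilde O(1)$, namely $C_c=\psi_c(\frac12)-\delta^8p_c(0)$, such that

$$
\psi_c(\tau_i)=C_c+\delta^8p_c(i)+\tilde O(\delta^{16}),\qquad \psi_c'(\tau_i)=\delta^7p_c'(i)+\tilde O(\delta^{15}).\tag{S4}
$$

### One block

For a set $X$ of three carriers, define

$$
h_{i,X}(u)=A_i\log u+3\Phi(u)+\delta\sum_{c\in X}\psi_c(u).
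$$

Each $\phi_j$ enters with coefficient at least $3/2$, so $h_{i,X}''\le-1$ on $(0,1)$. By Eqs. (7) and (S4),

$$
h_{i,X}'(\tau_i)=\delta^8\sum_{c\in X}p_c'(i)+\tilde O(\delta^{16}).
$$

The unique maximizer is thus $u_i^*=\tau_i+\tilde O(\delta^8)$. Within distance $\delta$ of $\tau_i$ the second derivative is $-\kappa+\tilde O(\delta)$. The maximum therefore exceeds $h_{i,X}(\tau_i)$ by $[1+\tilde O(\delta)]\,h'_{i,X}(\tau_i)^2/(2\kappa)$. Writing $\mu_i=A_i\log\tau_i+3\Phi(\tau_i)=O(1)$, we obtain

$$
\max_uh_{i,X}=\mu_i+\delta\sum_{c\in X}C_c+\delta^9\sum_{c\in X}p_c(i)+\frac{\delta^{16}}{2\kappa}\Big(\sum_{c\in X}p_c'(i)\Big)^2+\tilde O(\delta^{17}).\tag{S5}
$$

### The whole tree

By Eq. (S3) we may take the hub as the seed. Mute the $3m$ carriers completely, and replace the hub's contribution $g(d)$ by $\max\{g(d)-g(N),0\}$. This changes weights by a factor at most $n^{(3m+1)E}$.

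The fans of a muted carrier are independent given its time. Its message, divided by its value $R_c(0)$, is

$$
\bar R_c(u)=\exp\sum_j\lceil L(1+\delta a_{cj})\rceil\,\phi_j(u)\le1.\tag{S6}
$$

A ballast center has message at most $(1-u)^{L^2}$. By Eqs. (2), (3), and (S2), the integral of this message is

$$
b=(L^2)!\prod_{k=1}^{L^2+1}\frac1{k+g(k)}\ge n^{-E-1}.
$$

Dividing the message by $b$ gives a nonincreasing probability density

$$
\bar R_c(u)\le n^{E+1}(1-u)^{L^2}.\tag{S7}
$$

Let $\Omega=b^N\prod_{\text{carriers}}R_c(0)$. By Eq. (3), the muted value of $W_\rho(\pi)$ is $\Omega I(\pi)$, where

$$
I(\pi)=\int\prod_{i=1}^mu_{\pi(3i-2)}^{B_i}\prod_{c\text{ adjacent to }\rho}\bar R_c(u_c)\,du_c.
$$

The integral is over the region where the nodes of $\pi$ come last and in order. Set

$$
\Lambda=\log\Omega+\Lambda',\qquad\Lambda'=L\sum_i\mu_i+L\delta\sum_cC_c.
$$

All these terms are explicit, so $\Lambda$ can be computed in time polynomial in $n$ and the number of digits required.

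For an upper bound, integrate the $N$ times outside $\pi$ freely. Each integral is at most $1$. Within each block, lower the second and third times to the first, which cannot decrease the messages. If $X_i$ denotes block $i$, this gives

$$
I(\pi)\le\prod_{i=1}^m\max_u\Big[u^{B_i}\prod_{c\in X_i}\bar R_c(u)\Big].\tag{S8}
$$

For a block of three carriers, the bracket is at most $e^{Lh_{i,X_i}(u)}$, because the ceilings multiply nonpositive functions. There are three cases.

*The list contains ballast.* By Eq. (S7), a block containing a ballast center contributes at most

$$
n^{3E+3}\max_uu^{B_i}(1-u)^{L^2}\le n^{3E+3}(B_i/L^2)^{B_i}\le e^{L(\mu_i-1)}.
$$

The last step uses $B_i=\Theta(L)$ and $\mu_i=O(1)$. By Eq. (S5), any other block contributes at most $e^{L[\mu_i+\tilde O(\delta)]}$. So $\log I(\pi)\le\Lambda'-L/2$.

*The list consists of the carriers but is inadmissible.* Every value $p_c(i)$ that occurs in Eq. (S5) is nonpositive, and at least one is at most $-1$. Summing over blocks gives $\log I(\pi)\le\Lambda'-L\delta^9/2$.

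*The list is admissible.* Now all these values vanish, and Eqs. (S5) and (S8) give

$$
\log I(\pi)\le L\sum_i\max_uh_{i,X_i}=\Lambda'+U[s(\pi)+o(1)].
$$

For the matching lower bound, confine every ballast center to $[0,1/4]$. This has probability at least $1-Nn^{E+1}(3/4)^{L^2}\ge1/2$. Confine block $i$, in its prescribed order, to $[u_i^*,u_i^*+1/L]$. These intervals are disjoint, increasing in $i$, and contained in $(1/4,3/4)$.

Each block then has volume $1/(6L^3)$. The logarithm of its integrand has gradient $O(L)$, so it differs from $Lh_{i,X_i}(u_i^*)$ by $O(1)$, including the effect of the ceilings. The lower bound on $\log I(\pi)$ thus falls short of the upper bound by only $O(m\log L)=o(U)$.

Since $L\delta^9\gg U$, the three cases prove Eq. (9).

## MODEL SELECTION

We may assume $\eta<1/2$. Call the tree constructed above $G_0$, and let $n_0$ be its size.

Fix a leaf $\ell$ of a ballast star, and let $W_\ell$ be the total weight of histories with seed $\ell$. If $s^*$ is the best score, then

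$$
\log W_\ell=\Lambda+U[s^*+o(1)].\tag{S9}
$$

The upper bound follows by summing Eq. (9) over lists. For the lower bound, consider the histories with seed $\rho$ and a fixed optimal list. Their second node is a ballast center. By symmetry, a fraction $1/N$ of their weight has the neighbor of $\ell$ in second place. Exchanging the first two nodes leaves $w$ unchanged, and moving the seed to $\ell$ then costs at most $n_0^{E+1}$.

Now take $J=n_0^{\lceil2/\eta\rceil}$ copies of $G_0$, and merge their leaves $\ell$ into one node $o$. Put $n_1=Jn_0$. We will also attach to $o$ some 3-fans, or some paths with $\lceil\log^2n_1\rceil$ nodes. Call the result $G$, and let $n$ be its size.

For a branch $\mathcal B$ at $o$, regarded as a tree with $o$ as a leaf, define

$$
V(\mathcal B)=\log\frac{\sum w(H)}{\sum w_0(H)}.
$$

Both sums run over histories of $\mathcal B$ with seed $o$, and $w_0$ is Eq. (2) with $g=0$. The denominator is the reciprocal of the product of the subtree sizes below $o$ [3,4]. Put

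$$
Y=\log\frac{C_f(G)}{C_{f_0}(G)}+\sum_{\mathcal B}V(\mathcal B).
$$

Every node is within distance $O(\log^2n)$ of $o$, and $g(k)\le\sqrt k$. Under either kernel, moving all seeds to $o$ and then muting $o$ changes $\log\sum_Hw(H)$ by $O(\sqrt n\log^3n)$. Afterward Eq. (3) factorizes over the branches. Hence

$$
\log K=Y+O(\sqrt n\log^3n).\tag{S10}
$$

Let $\hat Y$ be $Y$ with $\log W_\ell$ replaced by $\Lambda+U(3M+\frac12)$ in every copy. We can compute $\hat Y$ to any required accuracy in polynomial time. By Eq. (S9), whatever fans or paths are attached,

$$
Y-\hat Y\ge JU/3\quad\text{(Yes)},\qquad\quad Y-\hat Y\le-JU/3\quad\text{(No)}.\tag{S11}
$$

It remains to bring $\hat Y$ close to zero. Before anything is attached, $|\hat Y|=O(n_1\log n_1)$. This follows from $f(k)/f_0(k)\le1+\lambda k$, from $\Gamma_t\le2(t-1)$, and from $|Y-\hat Y|\le JU\le n_1$.

Each new branch multiplies the factor of $o$ in $C_f/C_{f_0}$ by a number between $1$ and $1+\lambda d_o$. In addition, the branch has a factor of its own:

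- A 3-fan has $e^V=F_3(0)/(1/4)=2/5$. Its center contributes $f(2)f(3)/[f_0(2)f_0(3)]$, which lies in $[10/3,4]$. The product is at least $4/3$.
- A path with $r$ nodes contributes nothing further to $C_f/C_{f_0}$. It has $e^V=\prod_{k=1}^rk/(2k-1)$, which lies between $2^{-r}$ and $(2/3)^{r-1}$.

As long as $d_o\le n_1^2$, a fan raises $\hat Y$ by at least $\log(4/3)$, and a path lowers it by at least $1$. Either change is $O(\log^2n_1)$ in size. After $O(n_1\log n_1)$ additions of the appropriate kind, we reach $|\hat Y|=O(\log^2n_1)$, with $n=O(n_1\log^3n_1)$.

Finally, $J\ge n_1^{1-\eta/2}$, which dominates both $n^{1-\eta}$ and $\sqrt n\log^3n$. Equations (S10) and (S11) now prove Result 1(b).

## POLYLOGARITHMIC PERTURBATIONS

Composing the reductions, a 3-SAT formula on $v$ variables gives an assignment problem with $m\le v^c$, for a constant $c\ge1$ and all large $v$. Put $\zeta=1/(2c)$, and replace $N$ in Eq. (6) by

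$$
N=L^4\,2^{\lceil m^\zeta\rceil}.
$$

Now $g(k)\le L^2=m^{80D}\le(\log_2k)^{80D/\zeta}$ between this value of $N$ and the next.

The proofs of Eq. (9) and Eqs. (S9)–(S11) used only three properties of $N$: that $N\ge L^4$, that $\log n_0\le m$, and that the jumps for successive $m$ occupy successive disjoint ranges. All three still hold. Both reductions now produce trees of size $2^{O(\sqrt v)}$, in time polynomial in that size. A polynomial-time algorithm for either problem would thus decide 3-SAT in time $2^{O(\sqrt v)}$. This completes the proof of Result 1.

## INFERENCE NEAR AN AFFINE KERNEL

We now prove Result 2. It suffices to obtain errors $O(\xi)$ and then rescale $\xi$.

### From histories to timetables

Set $f(0)=\beta+1$, so that $|f-f_0|\le\Delta$ also at degree zero. Then $t\le Z_t\le(\lambda+\Delta)n$ for $1\le t\le n$. Let $\theta=\xi/[(\lambda+\Delta)n^2]$.

A *timetable* consists of a seed, an integer horizon $T$ with $0\le\theta T\le1+\log(n/\xi)$, and integer times $t_v\le T$. The seed has time zero, and times are nondecreasing along paths from it. The weight of a timetable is $\exp[-\theta\sum_{s=0}^{T-1}Z(s)]$, where $Z(s)$ is the sum of $f$ over the degrees of the subtree $\{v:t_v\le s\}$.

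A history $H$ with integer waits $r_1,\dots,r_n\ge0$ after its successive arrivals has weight $\prod_te^{-\theta Z_tr_t}$. It gives a timetable of that weight if $T=\sum_tr_t$ is within the allowed range. Every timetable arises at least once. Those with all waits positive arise exactly once. We have

$$
\sum_{r\ge0}e^{-\theta Zr}\le\frac{e^{\theta Z}}{\theta Z},\qquad\sum_{r\ge1}e^{-\theta Zr}\ge\frac{e^{-\theta Z}}{\theta Z},\qquad\sum_t\theta Z_t\le\xi.
$$

After normalization, the positive waits are distributed as $\lceil X_t/(\theta Z_t)\rceil$, with $X_t$ independent unit exponentials. Thus $\theta\sum_tr_t\le1+\sum_tX_t/t$. The last sum has the law of the maximum of $n$ unit exponentials, so it exceeds $\log(n/\xi)$ with probability at most $\xi$.

Write $Q(H)=\theta^{-n}\prod_{t=1}^nZ_t^{-1}$. We have shown that all timetables together weigh at most $e^\xi\sum_HQ(H)$, while those coming from $H$ with positive waits weigh at least $(1-\xi)e^{-\xi}Q(H)$.

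The factors $Z_1$ and $Z_n$ do not depend on $H$, and $|\mathrm{Aut}\,G|$ is computable in polynomial time for trees. The total weight therefore gives $P_f(G)$ to relative error $O(\xi)$. Sorting the nodes of a random timetable, with ancestors first in ties, samples the posterior to total variation distance $O(\xi)$.

### Reweighting one node at a time

A subtree with $k$ nodes has $\sum_vf_0(d_v)=\lambda k-2\alpha$. The weight of a timetable is therefore

$$
e^{2\alpha\theta T}\prod_ve^{-\lambda\theta(T-t_v)}\chi_v,\qquad\chi_v=\exp\Big[-\theta\sum_{s=t_v}^{T-1}(f-f_0)(k_v(s))\Big],
$$

where $k_v(s)$ counts the neighbors of $v$ with time at most $s$. The factor $\chi_v$ depends only on the times of $v$ and its children. It lies in $[1/\omega,\omega]$, where $\omega=(en/\xi)^\Delta$.

For each seed and horizon, the total weight of the subtree at $v$, given $t_v=s$, obeys

$$
R_v(s)=e^{-\lambda\theta(T-s)}\sum_{(t_c):\ s\le t_c\le T}\chi_v\prod_{c\text{ child of }v}R_c(t_c).\tag{S12}
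$$

We work upward from the leaves. Given estimates $\hat R_c$ for the children, let $\tilde R_v(s)$ be the exact value of Eq. (S12) with these estimates inserted. This is a known product times the mean of $\chi_v$, when the $t_c$ are drawn independently from $[s,T]$ in proportion to $\hat R_c$. Define $\hat R_v(s)$ by using a sample mean instead.

By Hoeffding's inequality, $O(\omega^4n^2\xi^{-2}\log(1/p))$ samples give $|\hat R_v(s)/\tilde R_v(s)-1|\le\xi/n$ with probability $1-p$. The number of choices of seed, horizon, node, and time is polynomial in $n$, $\Delta$, and $1/\xi$. We take $p$ small enough that all these estimates succeed together with probability $1-\xi$. Each node contributes one error factor to the estimate at the seed. Multiplying by $e^{2\alpha\theta T}$ and summing over seeds and horizons gives the total weight to relative error $O(\xi)$.

To sample, choose the seed $\rho$ and the horizon in proportion to $e^{2\alpha\theta T}\hat R_\rho(0)$, and work downward. At each node, propose the times of its children independently as above, and accept with probability $\chi_v/\omega$. This takes at most $\omega^2$ trials on average. The probability of producing a given timetable is proportional to its weight times

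$$
\prod_v\frac{\hat R_v(t_v)}{\tilde R_v(t_v)}=1+O(\xi).
$$

Polynomially many bits of precision suffice throughout, and the total expected time is $(n/\xi)^{O(\Delta)}$. This proves Result 2.
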